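# A short proof of the stability theorem for deep structured linear networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Malgouyres and Landsberg proved that the parameters of a deep structured linear network can be stably recovered, up to rescaling, exactly when the deep-Null Space Property holds. We give a short, self-contained proof of both implications, with the same metric and scale normalization. The main step is an inverse Lipschitz estimate for the Segre embedding, which we reduce to one triangle inequality. The argument lowers the constant from 7 to 2 and removes the hypothesis that the two tensors are close. It also gives their $\ell^p$ stability bound for convolutional linear networks with scattered supports and nonzero kernels when $p\ge2$. For $p<2$ and Frobenius residuals, we prove that bound with an additional factor and show that the factor is needed.

**Key words.** Stable recovery, deep linear networks, Segre embedding, null space property.

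**AMS subject classifications.** 15A69, 68T05.

## 1. Introduction

### 1.1. Aim of the paper

The weights of a network can be interpreted only if two parameter sets that fit the same data are close to each other. For deep structured linear networks, Malgouyres and Landsberg [1, Theorems 7.2 and 7.3] characterized when this happens.

**Informal theorem 1.1.** *Consider a deep structured linear network that is not identically zero, and a set of admissible parameters. The following are equivalent.*

- *The deep-Null Space Property holds.*
- *There is $C>0$ such that, whenever admissible parameters $\overline{\mathbf h}$ and $\mathbf h^*$ fit the same data with errors $\delta$ and $\eta$ below a fixed threshold,*
$$\mu(\mathbf h^*,\overline{\mathbf h})\;d_2([\mathbf h^*],[\overline{\mathbf h}])\le C(\delta+\eta).$$

Here $d_2$ is a distance modulo rescaling of the layers, and $\mu$ is an explicit weight measuring the size of the parameters. Both are defined in Section 2, including for parameters with a zero layer. The formal statements are Theorems 5.2 and 5.3. Our purpose is to prove them as directly as possible. We use nothing beyond elementary linear algebra.

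### 1.2. The networks considered

Fix $K,S\ge1$ and linear maps $M_k:\mathbb R^S\to\mathbb R^{m_k\times m_{k+1}}$ for $k=1,\dots,K$. The network with parameters $\mathbf h=(\mathbf h_1,\dots,\mathbf h_K)\in\mathbb R^{K\times S}$ is the matrix
$$M(\mathbf h)=M_1(\mathbf h_1)\cdots M_K(\mathbf h_K).$$
We assume that $M$ is not identically zero. Constraints are given by a collection $\mathcal M=(\mathcal M^L)_{L\in\mathbb N}$ of arbitrary subsets of $\mathbb R^{K\times S}$. A parameter is *admissible* if it belongs to some $\mathcal M^L$.

### 1.3. Bibliography

**The stability theorem.** The framework and the theorem come from [1], which extends [3]. We compare with the statements as they appear in the talk [2]. The null space condition generalizes that of Cohen, Dahmen and DeVore [5]. The sequel [4] treats sparsity constraints and imports the estimates of [1] on the Segre embedding, with the constant 7 and the closeness hypothesis. We know of no other proof of the theorem.

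**What is simplified.** The difficulty lies in bounding the distance between two lists of vectors by the distance between their tensor products. The idea of reading the vectors on lines of the tensor is in [1, 2]. Pivoting on a largest entry is also the rank-one case of the maximal-volume principle [6].

As we recall it, the proof in [1] uses these lines to *construct* representatives of the two classes. Such a construction divides by a fractional power of the pivot entry. The pivot must therefore be kept away from zero and the variation of that power must be estimated. The second representative then has to be rebalanced, at the cost of a further estimate.

We balance both parameters first and use the lines only to *compare* them. All entries then lie in $[-1,1]$, so a product of entries that is close to 1 stays close to 1 when a factor is removed. This observation replaces all the steps above.

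The telescoping proof of Theorem 3.2 is standard. The linear algebra in Sections 4 and 5 and the counting in Section 6 follow the ideas of [1, 4]. We include them so that the proof is complete.

**Other perturbation bounds.** With Euclidean normalizations, related results include the condition number of [7], the bounds of [8] for orthogonally decomposable tensors, and [9, Lemma 1] for factors with positive entries. We do not use them.

### 1.4. Organization of the paper

Section 2 fixes the notation. Section 3 contains the main step, Theorem 3.1. Section 4 describes the lifting, and Section 5 completes the proof of the stability theorem. Section 6 treats convolutional networks.

## 2. Notation and hypotheses

For vectors, matrices and tensors, $\|\cdot\|_p$ is the entrywise $\ell^p$ norm and $\|\cdot\|=\|\cdot\|_2$. The Segre embedding is
$$P(\mathbf h)=\mathbf h_1\otimes\cdots\otimes\mathbf h_K\in\mathbb R^{S^K},\qquad P(\mathbf h)_{\mathbf i}=\mathbf h_{1,i_1}\cdots\mathbf h_{K,i_K}.$$
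For every $q\in[1,\infty]$,
$$\|P(\mathbf h)\|_q=\prod_k\|\mathbf h_k\|_q. \tag{2.1}$$

If $P(\mathbf h)\neq0$, the class $[\mathbf h]$ consists of all $(\lambda_1\mathbf h_1,\dots,\lambda_K\mathbf h_K)$ with $\prod_k\lambda_k=1$. The parameters with $P(\mathbf h)=0$ are called *degenerate*, and we gather them into one further class. Thus $P$ is constant on every class.

Call $\mathbf h$ *balanced* if $\|\mathbf h_1\|_\infty=\dots=\|\mathbf h_K\|_\infty$. By (2.1), the common value is then
$$a(\mathbf h)=\|P(\mathbf h)\|_\infty^{1/K}.$$
A nondegenerate $\mathbf h$ is balanced within its class by multiplying each $\mathbf h_k$ by $a(\mathbf h)/\|\mathbf h_k\|_\infty$. This representative is unique up to changing the signs of an even number of its vectors. The only balanced degenerate parameter is $0$. For $p\in[1,\infty]$, set
$$d_p([\mathbf h],[\mathbf g])=\min\big\{\|\mathbf h'-\mathbf g'\|_p:\ \mathbf h'\in[\mathbf h]\text{ and }\mathbf g'\in[\mathbf g]\text{ are balanced}\big\},$$
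$$\mu(\mathbf h,\mathbf g)=\max\big(a(\mathbf h),a(\mathbf g)\big)^{K-1},$$
with $0^0=1$. For nondegenerate parameters, $d_p$ is the metric of [1], and
$$\frac1{\mu(\mathbf h,\mathbf g)}=\min\Big(\|P(\mathbf h)\|_\infty^{\frac1K-1},\ \|P(\mathbf g)\|_\infty^{\frac1K-1}\Big) \tag{2.2}$$
is the normalization used there. Keeping $\mu$ on the left of our inequalities lets them cover degenerate parameters too.

## 3. Facts on the Segre embedding

**Theorem 3.1 (Stability of $[\mathbf h]$ from $P(\mathbf h)$).** *For all $\mathbf h,\mathbf g\in\mathbb R^{K\times S}$ and $p,q\in[1,\infty]$,*
$$\mu(\mathbf h,\mathbf g)\,d_p([\mathbf h],[\mathbf g])\le2(KS)^{1/p}\,\|P(\mathbf h)-P(\mathbf g)\|_q.$$

*Proof.* By the usual comparisons of norms, it suffices to take $p=q=\infty$. Both sides vanish if both parameters are degenerate. Both sides are also symmetric, depend only on the classes, and are homogeneous of degree $K$ in $(\mathbf h,\mathbf g)$. So we may assume that $\mathbf h$ and $\mathbf g$ are balanced, with $a(\mathbf g)\le a(\mathbf h)=1$. Then $\mu=1$ and all entries of $\mathbf h$ and $\mathbf g$ lie in $[-1,1]$.

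Put $\Delta=P(\mathbf h)-P(\mathbf g)$ and $r=\|\Delta\|_\infty$. We must show that $d_\infty\le2r$. This is clear if $r\ge1$, so let $r<1$.

Choose $\mathbf i$ with $|\mathbf h_{k,i_k}|=1$ for every $k$, and set $t_k=\mathbf h_{k,i_k}\mathbf g_{k,i_k}$. Then
$$t_1\cdots t_K=P(\mathbf h)_{\mathbf i}P(\mathbf g)_{\mathbf i}=1-P(\mathbf h)_{\mathbf i}\Delta_{\mathbf i}\ge1-r>0.$$
Hence an even number of the $t_k$ are negative. Changing the signs of the corresponding $\mathbf g_k$ keeps $\mathbf g$ balanced and in its class, and makes every $t_k$ lie in $(0,1]$. Consequently
$$c_k:=\prod_{l\ne k}t_l\in[1-r,1].$$

The entries of $\Delta$ on the line through $\mathbf i$ in direction $k$ form the vector
$$\Big(\prod_{l\ne k}\mathbf h_{l,i_l}\Big)\mathbf h_k-\Big(\prod_{l\ne k}\mathbf g_{l,i_l}\Big)\mathbf g_k=\pm(\mathbf h_k-c_k\mathbf g_k).$$
Therefore, for every $k$,
$$\|\mathbf h_k-\mathbf g_k\|_\infty\le\|\mathbf h_k-c_k\mathbf g_k\|_\infty+(1-c_k)\|\mathbf g_k\|_\infty\le r+r.\qquad\square$$

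*Remark (sharpness).* For $p=q=\infty$, no constant smaller than 2 works for all $K$, even for arbitrarily close tensors. Take $0<r\le\frac12$, $b=(1-r)^{1/K}$ and
$$\mathbf h=\big((1,1-2r),(1,0),\dots,(1,0)\big),\qquad \mathbf g=b\,\big((1,1),(1,0),\dots,(1,0)\big).$$
Then $\mu=1$ and $\|P(\mathbf h)-P(\mathbf g)\|_\infty=r$. On the other hand, $d_\infty\ge b-(1-2r)$, which tends to $2r$ as $K\to\infty$.

**Theorem 3.2 (Lipschitz continuity of $P$).** *For all $\mathbf h,\mathbf g\in\mathbb R^{K\times S}$ and $q\in[1,\infty]$,*
$$\|P(\mathbf h)-P(\mathbf g)\|_q\le S^{\frac{K-1}q}K^{1-\frac1q}\,\mu(\mathbf h,\mathbf g)\,d_q([\mathbf h],[\mathbf g]).$$

*Proof.* Take balanced representatives that attain $d_q$, and write
$$P(\mathbf h)-P(\mathbf g)=\sum_{k=1}^K\mathbf g_1\otimes\cdots\otimes\mathbf g_{k-1}\otimes(\mathbf h_k-\mathbf g_k)\otimes\mathbf h_{k+1}\otimes\cdots\otimes\mathbf h_K.$$
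Every $\mathbf h_l$ and $\mathbf g_l$ has $\ell^q$ norm at most $S^{1/q}\max(a(\mathbf h),a(\mathbf g))$. By (2.1), the $k$th term has norm at most $S^{(K-1)/q}\mu\,\|\mathbf h_k-\mathbf g_k\|_q$. Hölder's inequality gives $\sum_k\|\mathbf h_k-\mathbf g_k\|_q\le K^{1-1/q}\|\mathbf h-\mathbf g\|_q$, which concludes the proof. $\square$

## 4. The tensorial lifting

Let $u_1,\dots,u_S$ be the standard basis of $\mathbb R^S$. Define a linear map $\mathcal A$ on $\mathbb R^{S^K}$ by
$$\mathcal A(u_{i_1}\otimes\cdots\otimes u_{i_K})=M_1(u_{i_1})\cdots M_K(u_{i_K}).$$
By multilinearity, $\mathcal A$ is the unique linear map such that
$$M(\mathbf h)=\mathcal AP(\mathbf h)\qquad\text{for all }\mathbf h.$$
Let $\sigma_{\min}$ and $\sigma_{\max}$ be its smallest and largest nonzero singular values. Projecting a tensor $T$ onto the orthogonal complement of $\operatorname{Ker}\mathcal A$ gives
$$\sigma_{\min}\operatorname{dist}(T,\operatorname{Ker}\mathcal A)\le\|\mathcal AT\|\le\sigma_{\max}\operatorname{dist}(T,\operatorname{Ker}\mathcal A). \tag{4.1}$$

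## 5. Stable recovery

**Definition 5.1 (deep-Null Space Property [1]).** Let $\gamma,\rho>0$. The *deep-NSP* holds with constants $(\gamma,\rho)$ if
$$\|T\|\le\gamma\operatorname{dist}(T,\operatorname{Ker}\mathcal A)$$
whenever $T=P(\mathbf h)-P(\mathbf g)$ with $\mathbf h,\mathbf g$ admissible and $\|\mathcal AT\|\le\rho$.

The inequality is the same as requiring $\|T\|\le\gamma\|T-T'\|$ for all $T'\in\operatorname{Ker}\mathcal A$, which is the form used in [2].

**Theorem 5.2 (Sufficient condition).** *Suppose that the deep-NSP holds with constants $(\gamma,\rho)$. Let $\overline{\mathbf h}$ and $\mathbf h^*$ be admissible, with*
$$\|M(\overline{\mathbf h})-X\|\le\delta,\qquad\|M(\mathbf h^*)-X\|\le\eta,\qquad\delta+\eta\le\rho.$$
*Then*
$$\|P(\mathbf h^*)-P(\overline{\mathbf h})\|\le\frac{\gamma}{\sigma_{\min}}(\delta+\eta)$$
*and, for every $p\in[1,\infty]$,*
$$\mu(\mathbf h^*,\overline{\mathbf h})\,d_p([\mathbf h^*],[\overline{\mathbf h}])\le\frac{2(KS)^{1/p}\gamma}{\sigma_{\min}}(\delta+\eta).$$

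*Proof.* The tensor $T=P(\mathbf h^*)-P(\overline{\mathbf h})$ satisfies $\|\mathcal AT\|\le\delta+\eta\le\rho$. By the deep-NSP and (4.1),
$$\|T\|\le\gamma\operatorname{dist}(T,\operatorname{Ker}\mathcal A)\le\frac\gamma{\sigma_{\min}}(\delta+\eta).$$
Now apply Theorem 3.1 with $q=2$. $\square$

By (2.2), this contains the sufficient condition of [1, 2]. That statement has 7 in place of 2, and also assumes $\frac\gamma{\sigma_{\min}}(\delta+\eta)\le\frac12\max(\|P(\overline{\mathbf h})\|_\infty,\|P(\mathbf h^*)\|_\infty)$.

**Theorem 5.3 (Necessary condition).** *Suppose that there are $C,\delta>0$ such that*
$$\mu(\mathbf h^*,\overline{\mathbf h})\,d_2([\mathbf h^*],[\overline{\mathbf h}])\le C\|e\|$$
*whenever $\overline{\mathbf h},\mathbf h^*$ are admissible, $X=M(\overline{\mathbf h})+e$, and $\|M(\mathbf h^*)-X\|\le\|e\|\le\delta$. Then the deep-NSP holds with constants*
$$(\gamma,\rho)=\big(CS^{\frac{K-1}2}\sqrt K\,\sigma_{\max},\ \delta\big).$$

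*Proof.* Let $T=P(\mathbf h^*)-P(\overline{\mathbf h})$ with $\mathbf h^*,\overline{\mathbf h}$ admissible and $\|\mathcal AT\|\le\delta$. The hypothesis applies with $X=M(\mathbf h^*)$ and $e=\mathcal AT$. Using Theorem 3.2, then the hypothesis, then (4.1), we get
$$\|T\|\le S^{\frac{K-1}2}\sqrt K\,\mu\,d_2\le CS^{\frac{K-1}2}\sqrt K\,\|\mathcal AT\|\le\gamma\operatorname{dist}(T,\operatorname{Ker}\mathcal A).\qquad\square$$

Conversely, Theorem 5.2 yields the hypothesis of Theorem 5.3 with $C=4\sqrt{KS}\,\gamma/\sigma_{\min}$ and $\delta=\rho/2$. This completes the proof of the equivalence.

*Remark.* As in [2], the hypothesis of Theorem 5.3 ranges over all admissible parameters. Our degenerate class gives it a meaning when some of them have a zero layer. Such parameters cannot be left out. If the admissible set is $\{0,\mathbf h\}$ with $P(\mathbf h)\ne0$ and $M(\mathbf h)=0$, then the deep-NSP fails although there is only one nondegenerate parameter.

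## 6. Application to convolutional linear networks

Consider a finite directed acyclic graph with a root and a set $\mathcal F$ of leaves. Let $\mathcal P$ be the set of paths from a leaf to the root. The edges are divided into layers $1,\dots,K$. Every path in $\mathcal P$ has exactly one edge in each layer, in order of distance from the root, and every edge lies on such a path.

Each edge $e$ carries a kernel $h_e$ supported in a prescribed nonempty set $\mathcal S_e\subset\mathbb Z/N\mathbb Z$. The vector $\mathbf h_k$ lists the kernel coefficients of layer $k$. Edges apply circular convolutions and nodes add their inputs. Thus $M(\mathbf h)$ consists of one $N\times N$ circulant block for each leaf $f$. The kernel of that block is the sum of $h_{e_1}*\cdots*h_{e_K}$ over the paths $(e_1,\dots,e_K)$ starting at $f$.

For a path $\pi=(e_1,\dots,e_K)$, let $\mathbf h^\pi=(h_{e_1},\dots,h_{e_K})$. We regard it as an element of $\mathbb R^{K\times S'}$, where $S'=\max_e|\mathcal S_e|$, by padding the lists of coefficients with zeros. The pathwise distance of [1] is
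$$D_p(\mathbf h,\mathbf g)=\Big\|\big(d_p([\mathbf h^\pi],[\mathbf g^\pi])\big)_{\pi\in\mathcal P}\Big\|_p.$$

A *route* is a pair $(\pi,\mathbf s)$ with $\mathbf s\in\mathcal S_{e_1}\times\dots\times\mathcal S_{e_K}$. Its *destination* is $(f,s_1+\dots+s_K)$, where $f$ is the leaf of $\pi$. Expanding the convolutions, coefficient $t$ of the kernel of block $f$ equals
$$\sum_{(\pi,\mathbf s)\text{ with destination }(f,t)}P(\mathbf h^\pi)_{\mathbf s}. \tag{6.1}$$
When $\mathbf h$ is the all-ones parameter $\mathbb 1$, this sum counts routes. So all entries of $M(\mathbb 1)$ lie in $\{0,1\}$ if and only if distinct routes have distinct destinations. In that case we call the supports *scattered*.

**Proposition 6.1 (Necessary condition of identifiability).** *If the supports are not scattered, there are nondegenerate $\mathbf h,\mathbf g$ with $M(\mathbf h)=M(\mathbf g)$, $[\mathbf h]\ne[\mathbf g]$ and $D_p(\mathbf h,\mathbf g)>0$.*

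*Proof.* Take two distinct routes with the same destination. To each, associate the parameter equal to 1 at position $s_k$ of edge $e_k$ for every $k$, and 0 elsewhere. For this parameter, the term of (6.1) indexed by its own route is 1, and all other terms are 0. The two parameters therefore define the same matrix. They have different supports, so their classes differ. Their tensors differ on the path of either route, so $D_p>0$. $\square$

**Theorem 6.2 (Sufficient condition of stability).** *Suppose that the supports are scattered and that $\|\overline h_e\|_\infty\ge\varepsilon>0$ for every edge $e$. If $\|M(\overline{\mathbf h})-X\|\le\delta$ and $\|M(\mathbf h^*)-X\|\le\eta$, then for every $p\in[1,\infty]$,*
$$D_p(\mathbf h^*,\overline{\mathbf h})\le2\kappa_p(KS')^{1/p}\varepsilon^{1-K}\frac{\delta+\eta}{\sqrt N},\qquad\text{where }\kappa_p=|\mathcal P|^{\max(0,\frac1p-\frac12)}.$$

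*Proof.* Put $\Delta_\pi=P((\mathbf h^*)^\pi)-P(\overline{\mathbf h}^\pi)$. Each sum (6.1) has at most one term, and each kernel coefficient occurs $N$ times in its circulant block. Hence
$$N\sum_\pi\|\Delta_\pi\|^2=\|M(\mathbf h^*)-M(\overline{\mathbf h})\|^2\le(\delta+\eta)^2.$$
On every path we have $\mu\ge\varepsilon^{K-1}$, so Theorem 3.1 gives
$$d_p\big([(\mathbf h^*)^\pi],[\overline{\mathbf h}^\pi]\big)\le2(KS')^{1/p}\varepsilon^{1-K}\|\Delta_\pi\|.$$
Take the $\ell^p$ norm over $\pi$, and use $\|\cdot\|_p\le\kappa_p\|\cdot\|_2$ on $\mathbb R^{\mathcal P}$. $\square$

*Remark (the factor $\kappa_p$).* The bound displayed in [2] has 7 in place of $2\kappa_p$ and assumes $\delta+\eta\le\sqrt N\varepsilon^K/2$. For $p\ge2$ we have $\kappa_p=1$, so Theorem 6.2 implies it.

For $p<2$, that bound is false with Frobenius residuals. Take $K=1$ and $n$ leaves, each joined to the root by one edge with support $\{0\}$. Let
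$$\overline{\mathbf h}=\mathbb 1,\qquad\mathbf h^*=(1+t)\mathbb 1,\qquad X=M(\overline{\mathbf h}),\qquad t=\frac1{2\sqrt n}.$$
We may take $\varepsilon=1$, $\delta=0$ and $\eta=\sqrt N/2$. Then $D_p=\frac12n^{1/p-1/2}$, whereas the displayed bound is $7/2$. So the power of $|\mathcal P|$ in $\kappa_p$ cannot be lowered.

If, for $p<2$, the residuals are instead measured in the entrywise $\ell^p$ norm, then $N\sum_\pi\|\Delta_\pi\|_p^p\le(\delta+\eta)^p$. The same proof, with $q=p$ in Theorem 3.1 and $N^{-1/p}\le N^{-1/2}$, then gives the bound without $\kappa_p$.
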